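# The Chernoff Law for the Mutual Information of Population Codes with Exponentially Many Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Sompolinsky found that the mutual information between independent neurons and a stimulus with a fixed number $M$ of values saturates at a rate set by the smallest Chernoff distance $D$. We prove that the missing information is a sum of explicit two-stimulus terms, with vanishing relative error, even when $M$ grows exponentially with $D$. For non-identical neurons whose log-likelihood ratios vary by at most $B$, this holds for every arrangement of the stimuli with $\ln M\le\kappa D$ and $\kappa<\max\{\frac12-\frac98B,\frac14e^{-3B}\}$. The best possible coefficient is exactly $\frac12$ for Gaussian neurons, $\frac12-\Theta(B)$ for small $B$, and $e^{-\Theta(B)}$ for large $B$. The same conclusions hold for the discrimination error.

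---

One noisy neuron says little about a stimulus, but a large population can identify it almost perfectly. The mutual information (MI) $I$ measures how nearly it does so. The MI depends on the number $N$ of neurons, on their tuning, and on the number $M$ of stimuli to be told apart. The last dependence matters because a population can represent a number of stimuli that is exponential in its size.

For a continuous stimulus the MI grows with the logarithm of the Fisher information [1]. For a discrete stimulus of entropy $H_\theta$, Kang and Sompolinsky [2] obtained by a saddle-point calculation
$$\ln(H_\theta-I)=-D-\tfrac12\ln N+A,\tag{1}$$
where $D$ is the smallest Chernoff distance between two response distributions. They kept $M$ fixed and deferred the calculation of $A$. The exponential decay has since been observed in models fitted to large recordings [3]. For identically distributed observations the exponent is known rigorously [4], most recently with a remainder of order $\ln(NM)$ [5]. The exact prefactor is known for a fixed scalar constellation in Gaussian noise [6]. Discrimination errors are known up to constant factors for two product distributions [7] and for a fixed set of quantum states [8]. For exponentially many alternatives, coding theory shows that pairwise errors give the correct error exponent for the average random code below the critical rate [9]. It gives the same conclusion for individual codes on binary symmetric and Gaussian channels, under conditions on their distance distribution [10].

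Here we determine $H_\theta-I$ to within a factor $1+o(1)$, for non-identical neurons and arbitrary sets of exponentially many stimuli. We also find how many stimuli the pairwise description tolerates. For Gaussian neurons, and in the limit of weak tuning, the answer is $\ln M=D/2$. This is the classical critical rate of orthogonal signals [9], and the new point is that no code breaks down earlier. The proof bounds all corrections to the pair terms by the decoding error of an auxiliary population, which is then compared with a Gaussian one.

Let the neurons respond to a stimulus $\theta$, with prior $p$, according to positive densities
$$P(\mathbf r|\theta)=\prod_{n=1}^NP_n(r_n|\theta).\tag{2}$$
Integrals over responses include sums, and logarithms are natural. The population has *contrast* at most $B>0$ if
$$\sup_r\ln\frac{P_n(r|\phi)}{P_n(r|\theta)}-\inf_r\ln\frac{P_n(r|\phi)}{P_n(r|\theta)}\le B\qquad\text{for all }n,\theta,\phi.\tag{3}$$
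For a binary neuron the contrast is the range of its log-odds of firing. Poisson and Gaussian neurons will be included as limits. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on an upper bound for $B$. We write $x=e^{\pm b}y$ to mean $e^{-b}y\le x\le e^by$.

For a probability vector $\beta$, the geometric mixture $P_\beta\propto\prod_jP(\mathbf r|\theta_j)^{\beta_j}$ is again a product over neurons. With $\tau=\frac12\sum_j|\beta_j-\beta_j'|$, we have
$$P_{\beta,n}=e^{\pm\tau B}P_{\beta',n},\qquad \operatorname{Var}_\beta w=e^{\pm\tau B}\operatorname{Var}_{\beta'}w\tag{4}$$
for every $w=\sum_nw_n(r_n)$. Indeed, the logarithm of $P_{\beta,n}/P_{\beta',n}$ varies by at most $\tau B$, and both densities are normalized. The second relation follows from $\operatorname{Var}w_n=\min_u\mathbb E(w_n-u)^2$.

We begin with an arbitrary stimulus, continuous or discrete. Define
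$$K(\theta,\phi)=\sum_nK_n(\theta,\phi),\qquad K_n=\tfrac12\int\Big(\sqrt{P_n(r|\theta)}-\sqrt{P_n(r|\phi)}\Big)^2dr.$$
Let $y_\theta\in\mathbb R^d$ be bounded, let $z$ be an independent standard normal vector, and put $I_y=I(\theta;y_\theta+z)$. Aishwarya and Li [11] proved that $I_y$ cannot increase when all distances $|y_\theta-y_\phi|$ shrink. We extend this comparison to non-Gaussian populations by an interpolation of the kind used for spin glasses and erasure decoding [12].

Reveal each neuron independently with probability $t$, and reveal also $\sqrt s\,y_\theta+z$. Call these data $X$ and put $F(t,s)=I(\theta;X)$, so that $F(1,0)=I$ and $F(0,1)=I_y$. Draw $\theta'$ from the posterior, conditionally independently of $\theta$ given $X$. Let $\langle\cdot\rangle$ denote the average over $(\theta,\theta')$. Then
$$\partial_sF=\tfrac14\langle|y_\theta-y_{\theta'}|^2\rangle,\qquad \partial_tF=\sum_nI(\theta;r_n|X_{-n}),\tag{5}$$
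where $X_{-n}$ omits neuron $n$. The first identity is the I-MMSE formula $\frac d{ds}I(y;\sqrt sy+z)=\frac12\mathbb E|y-\mathbb E(y|\sqrt sy+z)|^2$ [13], applied conditionally on the revealed neurons. The second holds because $F$ is affine in the probability of revealing any one neuron.

Fix $X_{-n}$, let $\nu$ be the posterior, and write $q=P_n(r|\theta)$. The information carried by $r_n$ and the quantity $2\mathbb E_{\nu\otimes\nu}K_n$ equal, respectively,
$$\int\min_{u>0}\mathbb E_\nu\big[q\ln(q/u)-q+u\big]dr,\qquad\int\min_{u>0}\mathbb E_\nu\big[2(\sqrt q-\sqrt u)^2\big]dr.$$
Both minimizers lie between the extreme values of $q$, where $q/u=e^{\pm B}$. Both brackets vanish at $q=u$ together with their first derivatives, and their second derivatives in $q$ have ratio $\sqrt{q/u}$. The two integrals therefore agree within a factor $e^{\pm B/2}$.

Revealing $r_n$ multiplies the conditional law $\nu\otimes\nu$ of $(\theta,\theta')$ by
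$$\int\frac{P_n(r|\theta)P_n(r|\theta')}{\mathbb E_\nu P_n(r|\cdot)}\,dr=e^{\pm B}.$$
Hence $\partial_tF=2e^{\pm3B/2}\langle K\rangle$. Comparing this with $\partial_sF$ along the line $s=1-t$ proves our first result.

**Theorem 1.** *Let the contrast be at most $B$, with $N$ and the prior arbitrary. If $|y_\theta-y_\phi|^2\le8e^{-3B/2}K(\theta,\phi)$ for all pairs, then $I\ge I_y$. If $|y_\theta-y_\phi|^2\ge8e^{3B/2}K(\theta,\phi)$ for all pairs, then $I\le I_y$.*

For responses with finitely many values, consider $y_\theta=(2\sqrt{P_n(r|\theta)})_{n,r}$. For smooth tuning, $|dy_\theta/d\theta|^2$ is the Fisher information. At every $N$, the MI lies between those of the Gaussian populations with means $e^{-3B/4}y_\theta$ and $e^{3B/4}y_\theta$.

From now on the stimulus takes $M\ge2$ values, with priors $p_j>0$ and distinct response densities $f_j$. Put $x_j=p_jf_j$ and $L=p_{\max}/p_{\min}$. The missing information and its pair approximation are
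$$\Delta=H_\theta-I=\sum_j\int x_j\ln\Big(1+\sum_{k\ne j}\frac{x_k}{x_j}\Big),\qquad U=\sum_{j<k}\Delta_{jk},\tag{6}$$
where $\Delta_{jk}=\int h(x_j,x_k)$ and $h(x,y)=x\ln(1+y/x)+y\ln(1+x/y)$. We first evaluate one pair term, by tilting as in the work of Bahadur and Ranga Rao [14], and then bound $U-\Delta$.

For a given pair let $S=\ln(f_k/f_j)=\sum_nS_n$ and
$$\psi(t)=\ln\int f_j^{1-t}f_k^t,\qquad D_{jk}=-\min_{0\le t\le1}\psi(t),\qquad D=\min_{j\ne k}D_{jk}.$$
Let $\alpha=\alpha_{jk}$ be the minimizer. Under the density $Q_{jk}=e^{D_{jk}}f_j^{1-\alpha}f_k^\alpha$, the variable $S$ has mean zero and variance $V_{jk}=\psi''(\alpha)$. Since $\psi(0)=\psi(1)=0$,
$$\tfrac18\min\psi''\le-\psi(\tfrac12)\le D_{jk}\le\tfrac18\max\psi''.\tag{7}$$
By (4), $\psi''(t)=e^{\pm B|t-t'|}\psi''(t')$. Therefore
$$V_{jk}=8e^{\pm B}D_{jk},\qquad v_{jk}:=\psi''(\tfrac12)=8e^{\pm B/2}D_{jk}.\tag{8}$$
Taylor's formula at $\alpha$ gives $\int_0^\alpha t\psi''dt=\int_\alpha^1(1-t)\psi''dt$, so $\alpha=e^{\pm B/2}(1-\alpha)$ and
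$$a\le\alpha\le1-a,\qquad a=\tfrac12e^{-B/2}.\tag{9}$$
Taylor's formula at $\frac12$ gives
$$|\psi'(\tfrac12)|=\Big|\int_0^{1/2}t\,[\psi''(t)-\psi''(1-t)]\,dt\Big|\le\frac{v_{jk}}{12}\sinh\frac B2,$$
because the bracket has modulus at most $2v_{jk}(1-2t)\sinh(B/2)$. By strong convexity, $D_{jk}+\psi(\frac12)\le e^{B/2}\psi'(\frac12)^2/(2v_{jk})$. With (8) this yields
$$b_{jk}:=\int\sqrt{f_jf_k}\le e^{-(1-\eta)D_{jk}},\qquad\eta=\frac{(e^B-1)^2}{144}.\tag{10}$$

We also need a lower bound. Write $V=V_{jk}$ and $T=5B+1$. By the Berry–Esseen theorem [15], the distribution function of $S/\sqrt V$ under $Q_{jk}$ differs from the standard normal one by at most $V^{-3/2}\sum_n\mathbb E|S_n-\mathbb ES_n|^3\le B/\sqrt V$. If $V\ge T^2$, this gives $Q_{jk}(|S|\le T)\ge(0.48T-2B)/\sqrt V\ge0.48/\sqrt V$. Otherwise $Q_{jk}(|S|\le2T)\ge\frac34$ by Chebyshev's inequality. Since $\min(f_j,f_k)\ge e^{-D_{jk}-|S|}Q_{jk}$, in both cases
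$$\int\min(f_j,f_k)\ge\frac{c\,e^{-D_{jk}}}{\sqrt{1+D_{jk}}}.\tag{11}$$

To find the exact prefactor, note that $\partial_u^2h(1,u)=-1/[u(1+u)]$. Two integrations by parts give, for $0<\operatorname{Re}\zeta<1$,
$$G(\zeta):=\int_0^\infty h(1,u)u^{-\zeta-1}du=\frac{\pi}{\zeta(1-\zeta)\sin\pi\zeta}.$$
Let $\varphi$ be the characteristic function of $S$ under $Q_{jk}$. Fourier inversion in $\ln u$ gives the exact formula
$$\Delta_{jk}=\frac{p_j^{1-\alpha}p_k^\alpha e^{-D_{jk}}}{2\pi}\int_{-\infty}^\infty G(\alpha+it)\,(p_k/p_j)^{it}\varphi(t)\,dt.\tag{12}$$
Here $G(\alpha)\ge4\pi$. By (9), $|G(\alpha+it)|\le Ce^{-\pi|t|}$ and $|G(\alpha+it)-G(\alpha)|\le C|t|$.

Let $\varphi_n$ and $\sigma_n^2$ be the characteristic function and variance of the centered $S_n$, so that $\varphi=\prod_n\varphi_n$. Let $S_n'$ be an independent copy of $S_n$. For $|t|\le\pi/B$,
$$|\varphi_n|^2=\mathbb E\cos t(S_n-S_n')\le1-\frac{4\sigma_n^2t^2}{\pi^2},\qquad|\varphi_n-e^{-\sigma_n^2t^2/2}|\le C\sigma_n^2|t|^3.$$
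Replacing the factors one at a time, and using $\sigma_n|t|\le\pi/2$, gives $|\varphi-e^{-Vt^2/2}|\le CV|t|^3e^{-Vt^2/5}$. This range therefore contributes $G(\alpha)\sqrt{2\pi/V}+O((1+\ln L)/V)$ to the integral in (12).

For larger $|t|$ put
$$g(t)=\sum_n(1-|\varphi_n(t)|^2)=\tfrac12\sum_n\mathbb E|1-e^{it(S_n-S_n')}|^2.$$
Then $|\varphi|^2\le e^{-g}$, and $\sqrt g$ is even and subadditive. If $t_0$ minimizes $g$ on a closed interval of length $\pi/B$, then $4V(t-t_0)^2/\pi^2\le g(t-t_0)\le4g(t)$ on that interval. The integral of $|\varphi|^{1/2}$ over the interval is thus at most $C/\sqrt V$. Summing over intervals with the help of the decay of $G$, the range $|t|>\pi/B$ contributes $O(\omega_{jk}/\sqrt V)$, where
$$\omega_{jk}=\sup_{t\ge\pi/B}e^{-t}|\varphi(t)|^{1/2}.$$
Altogether,
$$\Delta_{jk}=\frac{\pi\,p_j^{1-\alpha}p_k^\alpha}{\alpha(1-\alpha)\sin\pi\alpha}\,\frac{e^{-D_{jk}}}{\sqrt{2\pi V_{jk}}}\left[1+O\!\left(\frac{1+\ln L}{\sqrt{D_{jk}}}+\omega_{jk}\right)\right].\tag{13}$$
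The term $\omega_{jk}$ allows for lattice effects, which (12) retains exactly. It never exceeds $e^{-\pi/B}$. It tends to zero if $\varphi\to0$ uniformly on compact subsets of $(0,\infty)$, as for identical neurons with non-lattice $S_n$.

We now come to the main problem, the interference between different pairs. For a nonnegative vector $u$ define
$$\mathcal E(u)=\sum_ku_k-\max_ku_k=\min_l\sum_{k\ne l}u_k.$$
This function is nondecreasing in each coordinate and is at most $\sum_{k<l}\min(u_k,u_l)$. The logarithm in (6) lies between the maximum and the sum of the numbers $\ln(1+x_k/x_j)$. Hence
$$0\le U-\Delta\le R:=\sum_j\int x_j\,\mathcal E\big(\{\ln(1+x_k/x_j)\}_{k\ne j}\big).\tag{14}$$
On the other hand, $h(x,y)\ge\min(x,y)$ and (11) give
$$U\ge U_C:=\sum_{j<k}\int\min(x_j,x_k)\ge c\,p_{\min}Z,\qquad Z=\sum_{j<k}\frac{e^{-D_{jk}}}{\sqrt{1+D_{jk}}}.\tag{15}$$
We bound $R/Z$ in two ways. Both use the inequality $\ln(1+u)\le u^s/s$ for $0<s\le1$.

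The first bound applies at every contrast. By (14), $R$ is at most a sum over triples of stimuli, each contributing three terms of the form $\int x_j\ln[1+\min(x_k,x_l)/x_j]$. Let $\beta$ be a probability vector on the triple with all entries at most $1-a$. Taking $s=1-\beta_j$ bounds each of the three terms by $a^{-1}p_{\max}\int\prod_jf_j^{\beta_j}$.

To choose $\beta$, regard the three functions $\ln f_j$ as the vertices of a triangle, with the covariance under $f_1$ as inner product. Label the triple $m,k,l$ so that $kl$ is a longest side. Put $u=\ln(f_k/f_m)$ and $v=\ln(f_l/f_m)$. By (4) and (7),
$$\|u-v\|^2=8e^{\pm B}D_{kl},\qquad D_{mk},D_{ml}\le e^{2B}D_{kl}.$$
The inner products $(u,u-v)$ and $(v,v-u)$ are nonnegative and sum to $\|u-v\|^2$. Thus $w=\alpha_{mk}u-\alpha_{ml}v$ satisfies $(w,u-v)\ge a\|u-v\|^2$, and so $\|w\|\ge a\|u-v\|$.

Up to a constant, $w=\ln(Q_{mk}/Q_{ml})$. Applying (4) and (7) to these two densities gives
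$$-\ln\int\sqrt{Q_{mk}Q_{ml}}\ge\tfrac18e^{-B}\|w\|^2\ge\gamma D_{kl},\qquad\gamma=\tfrac14e^{-3B}.$$
Let $\beta$ be the average of the exponent vectors of $Q_{mk}$ and $Q_{ml}$, which is admissible by (9). Then
$$\int\prod_jf_j^{\beta_j}\le e^{-(D_{mk}+D_{ml})/2-\gamma D_{kl}}\le C\left(\frac{e^{-D_{mk}}}{\sqrt{1+D_{mk}}}+\frac{e^{-D_{ml}}}{\sqrt{1+D_{ml}}}\right)\sqrt{1+D_{kl}}\,e^{-\gamma D_{kl}}.$$
Summation over triples yields
$$R\le Cp_{\max}\Lambda Z,\qquad\Lambda=\max_k\sum_{l\ne k}\sqrt{1+D_{kl}}\,e^{-\gamma D_{kl}}.\tag{16}$$

The second bound reaches the sharp threshold. Its reference model is the *labeled-line* code, in which neuron $k$ has density $P_1$ when the stimulus is $k$ and $P_0$ otherwise. We estimate the missing information of this code by Gallager's method [9]. Let $0<\rho\le1$, $s=1/(1+\rho)$ and $\mu=\int P_1^sP_0^{1-s}$. Insert in (6) the inequality
$$\ln\Big(1+\sum_ku_k\Big)\le\frac1s\ln\Big(1+\sum_ku_k^s\Big)\le\frac1{s\rho}\Big(\sum_ku_k^s\Big)^\rho.$$
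Here $u_k=p_k\ell_k/(p_j\ell_j)$ with $\ell_k=P_1(r_k)/P_0(r_k)$. Under stimulus $j$ the $\ell_k$ are independent, and $\mathbb E\ell_j^{-s\rho}=\mathbb E\ell_k^s=\mu$ for $k\ne j$. Jensen's inequality gives, for every prior,
$$\Delta_{\rm line}\le\frac1{s\rho}\Big(\mu\sum_kp_k^s\Big)^{1+\rho}\le\frac2\rho M^\rho e^{-E_0(\rho)},\qquad E_0(\rho)=-(1+\rho)\ln\mu.\tag{17}$$
If $P_1$ and $P_0$ are unit-variance Gaussians with means $2\sqrt{D'}$ and $0$, all squared distances between mean responses equal $8D'$, and $E_0(\rho)=2D'\rho/(1+\rho)$.

Return to the general population. From $\ln(1+u)\le2\sqrt u$ and the monotonicity of $\mathcal E$,
$$R\le2p_{\max}\sum_j\int\mathcal E\big(\{\sqrt{f_jf_k}\}_{k\ne j}\big)=2p_{\max}\sum_j\epsilon_j\sum_{k\ne j}b_{jk}.\tag{18}$$
The number $\epsilon_j$ is exactly the minimal error probability of an auxiliary population. Its stimulus is $k\ne j$, its prior is proportional to $b_{jk}$, and its response density is the midpoint $\tilde f_{jk}=\sqrt{f_jf_k}/b_{jk}$. Its neurons are independent and have contrast at most $B/2$.

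The auxiliary stimuli are well separated. Let $q,q',q''$ be the $n$th factors of $\tilde f_{jk},\tilde f_{jl},\tilde f_{kl}$. By (4),
$$(\sqrt q-\sqrt{q'})^2\ge\tfrac14\min(q,q')\ln^2(q/q')\ge\tfrac14e^{-B/2}q''\ln^2(q/q').$$
Up to a constant, $\ln(q/q')$ is half the log-likelihood ratio of $k$ and $l$ at neuron $n$. Integrating, summing over $n$ and using (8), we find
$$K_{\rm aux}(k,l)\ge\tfrac1{32}e^{-B/2}v_{kl}\ge\tfrac14e^{-B}D.$$
By Theorem 1, the auxiliary population misses no more information than the Gaussian labeled-line code with the same prior and $D'=\frac14e^{-7B/4}D$. A minimal error probability is at most the missing information, since the entropy of a posterior $\nu$ is at least $-\ln\max\nu\ge1-\max\nu$. So (17) bounds $\epsilon_j$.

Suppose now that, for some $\delta>0$,
$$\ln M\le\big(\tfrac12-\tfrac98B-\delta\big)D.\tag{19}$$
Then $B<\frac49$, $D>1$ and $M^2\le e^D$. Take $\rho=\delta+B/4<1$. Since $(\frac12-\frac78B)D\le2D'\le\frac12D$,
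$$\rho\ln M-\frac{2D'\rho}{1+\rho}\le\rho(\ln M-2D')+2D'\rho^2\le-\tfrac12\rho^2D.$$
Consequently
$$\epsilon_j\le2\delta^{-1}e^{-\delta^2D/2-B^2D/32}.\tag{20}$$

It remains to sum the $b_{jk}$. By (10), the pairs with $D_{jk}\le2D$ contribute at most $e^{2\eta D}\sqrt{1+2D}\,Z$. The others contribute at most $M^2e^{-2(1-\eta)D}\le e^{2\eta D}e^{-D}\le e^{2\eta D}\sqrt{1+D}\,Z$. For $B<\frac49$ we have $e^B-1\le\frac32B$, so $2\eta\le B^2/32$. With (18) and (20) we obtain
$$R\le Cp_{\max}\,\delta^{-1}\sqrt D\,e^{-\delta^2D/2}Z.\tag{21}$$
Equations (13)–(16) and (21) prove the main result.

**Theorem 2.** *For every population of contrast at most $B$, and all $N$, $M\ge2$ and positive priors,*
$$H_\theta-I=(1-\varepsilon)\sum_{j<k}\Delta_{jk},$$
*where $\Delta_{jk}$ is given exactly by (12) and asymptotically by (13). The relative error $\varepsilon$ is nonnegative and satisfies the following bounds.*

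*(a) Always, $\varepsilon\le CL\Lambda$, with $\Lambda$ as in (16) and $\gamma=\frac14e^{-3B}$.*

*(b) If $\ln M\le(\frac12-\frac98B-\delta)D$ with $\delta>0$, then $\varepsilon\le CL\,\delta^{-1}\sqrt D\,e^{-\delta^2D/2}$.*

The theorem and (15) also cover Poisson neurons whose largest and smallest means have ratio at most $e^B$. They cover Gaussian populations with any nonsingular, stimulus-independent covariance as well, with $B$ arbitrarily small. To see this, replace a Poisson neuron of mean $\lambda_j$ by $m$ binary neurons with odds $\lambda_j/m$. Replace a whitened Gaussian coordinate of mean $y_j$ by $m$ neurons with $P(\pm1|j)\propto e^{\pm y_j/\sqrt m}$. As $m\to\infty$, the vector of log-likelihood ratios converges in law under each stimulus. Hence $\Delta$, $\Delta_{jk}$, $U_C$ and the minimal error converge, being averages of bounded continuous functions of the posterior. The functions $\int f_j^{1-\zeta}f_k^\zeta$ converge locally uniformly in complex $\zeta$, so $D_{jk}$, $\alpha_{jk}$, $V_{jk}$ and $\omega_{jk}$ converge too. Our constants do not depend on $m$, and the bounds pass to the limit.

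For fixed $M$ and prior, with $D$ of order $N$, Theorem 2 and (15) prove Eq. (1) with $A$ bounded. If the $\omega_{jk}$ tend to zero, they identify it:
$$A=\ln\sum_{j<k}G(\alpha_{jk})\,p_j^{1-\alpha_{jk}}p_k^{\alpha_{jk}}\sqrt{\frac N{2\pi V_{jk}}}\;e^{D-D_{jk}}+o(1).$$
Part (a) needs no restriction on $M$ when each stimulus has few close neighbors. For example, if $D_{jk}\ge c_0D(j-k)^2$ with $c_0>0$ fixed, then $\Lambda\to0$ as soon as $D\to\infty$.

Part (b) needs the contrast bound only within each set $\{k:D_{jk}\le4D\}$, with $j$ included. For the other pairs, convexity of $\psi$ alone gives $b_{jk}\le e^{-D_{jk}/2}\le e^{-2D}$. They add at most $2p_{\max}M^2e^{-2D}\le2p_{\max}e^{-D-2\delta D}$ to (18), which is absorbed in (21). The rest of the proof applies with all sums restricted to the near pairs. Thus the coefficient $\frac12$ applies to strongly tuned populations too, provided that nearby stimuli affect each single neuron only slightly.

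To test the range of Theorem 2, consider labeled-line codes with a uniform prior. These are versions of the examples of Ref. [2], in which every neuron has one preferred stimulus. All pairs have the same distance $D=E_0(1)$. Equations (15) and (17) give
$$\frac\Delta U\le\frac\Delta{U_C}\le\frac C\rho\sqrt{1+D}\,\exp\big[E_0(1)-E_0(\rho)-(1-\rho)\ln M\big].\tag{22}$$
For Gaussian neurons, $E_0'(1)/D=\frac12$. For Poisson neurons with mean $\lambda$ at the preferred stimulus and $\lambda e^{-B}$ elsewhere,
$$E_0(\rho)=\lambda\big[1+\rho e^{-B}-(1+\rho)e^{-B\rho/(1+\rho)}\big],\qquad\frac{E_0'(1)}D=\frac{1+(B/2-1)e^{B/2}}{(e^{B/2}-1)^2}.$$
In both cases $E_0(\rho)/D$ does not depend on $D$. If $\ln M\ge E_0'(1)+\delta D$, a fixed $\rho$ sufficiently close to $1$ makes the exponent in (22) at most $-(1-\rho)\delta D/2$. The pair sum is then too large by an exponential factor.

Let $\kappa^*(B)$ be the supremum of those $\kappa$ for which $\Delta/U\to1$ along every sequence of populations with contrast at most $B$, uniform prior, $D\to\infty$ and $\ln M\le\kappa D$. For $\kappa<\gamma$ these conditions imply $\Lambda\to0$. Theorem 2 and the examples therefore give the following.

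**Theorem 3.** *For every $B>0$,*
$$\max\Big\{\frac12-\frac98B,\ \frac14e^{-3B}\Big\}\le\kappa^*(B)\le\frac{1+(B/2-1)e^{B/2}}{(e^{B/2}-1)^2}.$$
*The upper bound is $\frac12-\frac B{12}+O(B^2)$ for small $B$ and is asymptotic to $\frac B2e^{-B/2}$ for large $B$. Hence $\kappa^*(B)=\frac12-\Theta(B)$ and $\kappa^*(B)=e^{-\Theta(B)}$ in the two limits. For Gaussian populations the threshold is exactly $\frac12$.*

The failure above $\frac12$ does not require one neuron per stimulus. By Hoeffding's inequality there are $M$ sign vectors of length $N=O(\xi^{-2}\ln M)$ whose Hamming distances agree within a factor $1+\xi$. Scale them and use them as Gaussian means, so that $D\le D_{jk}\le(1+\xi)D$. By Ref. [11], $\Delta$ is at most its labeled-line value, while the lower bound (15) loses at most a factor $Ce^{\xi D}$. For small fixed $\xi$ the exponential failure persists, now with $M$ exponential in $N$.

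The same analysis governs discrimination. Let $P_C$ be the error probability of the decoder that selects the largest $x_j$, with ties broken by index. For a uniform prior this is the maximum-likelihood decoder. Let $\chi_{jk}$ indicate that it prefers $k$ to $j$. Then
$$P_C=\sum_j\int x_j\max_{k\ne j}\chi_{jk},\qquad U_C=\sum_j\int x_j\sum_{k\ne j}\chi_{jk}.$$
Since $\chi_{jk}\le\ln(1+x_k/x_j)/\ln2$, the monotonicity of $\mathcal E$ gives
$$0\le U_C-P_C\le R/\ln2.$$
By (15), (16) and (21), both bounds of Theorem 2 hold for $1-P_C/U_C$. Since $P_C\le\Delta$, Eq. (22) shows that Theorem 3 holds for $P_C/U_C$ as well. In particular, consider equiprobable signals in unit Gaussian noise with minimum Euclidean distance $d_{\min}\to\infty$, so that $D=d_{\min}^2/8$. In any dimension, the union bound is asymptotically exact for every such code with $\ln M\le(\frac1{16}-\delta)d_{\min}^2$, and $\frac1{16}$ cannot be increased.

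To summarize, pairs of stimuli determine both the missing information and the discrimination error, prefactors included, up to a number of stimuli exponential in the smallest Chernoff distance. For Gaussian neurons and in the limit of weak tuning, the labeled-line code is the first to leave this regime, and it does so at $\ln M=D/2$. At a fixed positive contrast, Theorem 3 bounds the threshold from both sides but does not give its exact value. It remains open whether the Poisson labeled-line code is extremal there too.

---

[1] B. S. Clarke and A. R. Barron, IEEE Trans. Inf. Theory **36**, 453 (1990); N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

[2] K. Kang and H. Sompolinsky, Phys. Rev. Lett. **86**, 4958 (2001), arXiv:cond-mat/0101161.

[3] Z. Li, Y. Tian, M. P. Leighton and C. W. Lynn, arXiv:2610.22206.

[4] I. Vajda, Kybernetika **6**, 306 (1970); F. Kanaya and T. S. Han, IEEE Trans. Inf. Theory **41**, 1988 (1995); B. Wu, A. B. Wagner, I. Issa and G. E. Suh, arXiv:2005.06033.

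[5] V. A. Rameshwar and N. Weinberger, arXiv:2405.07264, Theorem III.1.

[6] A. Alvarado, F. Brännström, E. Agrell and T. Koch, arXiv:1212.6526.

[7] Z. Zhou and P. Li, arXiv:1812.11269.

[8] H.-C. Cheng and P.-C. Liu, arXiv:2606.06246.

[9] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968); IEEE Trans. Inf. Theory **19**, 244 (1973).

[10] A. Barg and A. McGregor, arXiv:cs/0407011; A. Barg, arXiv:cs/0412111; M. V. Burnashev, arXiv:0706.0682.

[11] G. Aishwarya and D. Li, arXiv:2409.03664, Theorem 1.7.

[12] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); C. Méasson, A. Montanari and R. Urbanke, IEEE Trans. Inf. Theory **54**, 5277 (2008).

[13] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[14] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31**, 1015 (1960).

[15] I. G. Shevtsova, Dokl. Math. **82**, 862 (2010).
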